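# A Short Proof of the Near-Optimality of Two-Phase Gradient Descent for Linear Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a linear representation shared by several regression tasks is a non-convex factorization problem. Ding, Du and Fang (2026) showed that two-phase gradient descent solves it from a small random start at a nearly optimal statistical rate. Their argument relies on a long global convergence analysis from matrix sensing. This paper gives a short, self-contained proof of their theorem. Two matrix inequalities control the trajectory away from the solution, and one sum-of-squares identity gives contraction in both phases. The proof uses no moving subspaces, angle estimates or continuous-time approximation. It also improves the dependence of the hypotheses on the condition number and removes a term from the failure probability.

## 1 Introduction

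Multi-task learning (MTL) saves samples by estimating what several tasks have in common from their pooled data. In its basic linear model, $T$ regression vectors in $\mathbb R^d$ lie in an unknown $k$-dimensional subspace, and each task supplies $N$ observations. The natural estimator fits a product $BW$ by gradient descent, where $B$ is the representation and $W$ holds the task weights.

Ding, Du and Fang (2026) analyze a version of this estimator called two-phase gradient descent (TPGD). It first descends the least-squares loss from a small random point, and then adds a penalty that balances the two factors. For well-conditioned problems, their Theorem 5.1 yields estimation error $\widetilde{\mathcal O}(dk/(NT))$ after polylogarithmically many steps.

The difficult part is the first phase, which starts next to a saddle point and has no penalty. For it, they adapt the main theorem of Soltanolkotabi, Stöger and Xie (2023) to noisy data. They then add block recursions and a perturbation lemma to pass from the product to the factors. The second phase has a separate analysis.

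We prove the theorem directly from three one-step lemmas. Stack the current factors into a matrix $Z$ and the balanced true factors into $J$, and let $P$ project onto the range of $J$.

- The bound $ZZ^\top\preceq JJ^\top+\frac{\sigma_k}{4}I$ persists while the factors are nearly balanced.
- Under this bound, the least eigenvalue of $Z^\top(2P-I)Z$, once positive, grows geometrically until it reaches $\sigma_k/2$. This one number measures both alignment and signal strength.
- From then on, gradient steps contract the distance to $J$, up to a small additive error. The iterate need not already be close to $J$, and the same lemma covers the second phase.

**Table 1.** Hypotheses for the TPGD guarantee. Here $\sigma_1,\sigma_k$ are the extreme nonzero singular values of the target, $\kappa=\sigma_1/\sigma_k$, and $\sigma^2$ is the noise variance. Constants and logarithms are omitted; Remark 5.2 accounts for the logarithms.

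| | Ding, Du and Fang (2026) | This work |
|---|---|---|
| RIP constant | $\min\{k^{-1/2}\kappa^{-7/2},\kappa^{-6}\}$ | $k^{-1/2}\kappa^{-3/2}$ |
| Phase I step size | $1/(\kappa^5\sigma_1)$ | $1/(\kappa^2\sigma_1)$ |
| Phase II step size | $1/\sigma_1$ | $1/\sigma_1$ |
| Samples per task | $\sigma^2(d+T)k\kappa^4/\sigma_k^2$ | $\sigma^2(d+T)k\kappa/\sigma_k^2$ |
| Failure probability | $\widetilde\delta+C_2e^{-C_3k}$ | $\widetilde\delta$ |

**Our Contributions.**

1. We give a complete proof of the TPGD guarantee that uses only textbook linear algebra and probability.
2. We obtain the same error bound under the weaker hypotheses of Table 1.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the semidefinite order. The $i$-th largest singular value of $A$ is $\sigma_i(A)$. For matrices with $k$ columns, $\operatorname{dist}(Z,J)=\min_U\|Z-JU\|_F$, where $U$ ranges over orthogonal $k\times k$ matrices. Finally,
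$$\operatorname{Sym}(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$

## 2 Related Work

**Multi-Task Learning.** Tripuraneni et al. (2021) and Du et al. (2021) establish statistical guarantees for shared linear representations, and Thekumparampil et al. (2021) analyze an alternating method. The algorithm and the theorem studied here are due to Ding, Du and Fang (2026). We know of no proof of that theorem other than theirs.

**Matrix Sensing.** Soltanolkotabi et al. (2023) prove global convergence from small random initialization in the asymmetric case, and Xiong et al. (2023) build on their work. After a spectral phase, that proof splits the iterate along a moving subspace. It has separate recursions for the signal, the nuisance part, an angle, the norm, three measures of imbalance and the local error.

The closest alternative is the standalone analysis of Wind (2023). It interpolates the iterates by a perturbed gradient flow, maintains eight bounds during warm-up, and then treats a local phase. Its RIP theorem assumes bounded initial misalignment, which a random start of width $k$ does not provide. Both analyses allow overparameterized factors. Ours uses the fact that TPGD has width exactly $k$.

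**Sources of Our Techniques.** Several ingredients come from earlier work.

- The lifting and the use of Procrustes alignment follow Tu et al. (2016). Lemma A.1 replaces their local regularity estimate by an identity. Chen, Zhang and Zhang (2026) use the same lifted gradient in a local analysis.
- Approximate conservation of the imbalance is due to Du, Hu and Lee (2018).
- The comparison of early iterates with a power method is due to Stöger and Soltanolkotabi (2021).
- Ye and Du (2021) control a residual in the signal block by writing its update as a congruence. Lemma A.2 applies this device to the whole lifted matrix.
- An upper bound on the block $P^\perp LP^\perp$ of Lemma A.3 is one of Wind's eight invariants. Chen et al. (2023) use absorbing regions and a signal-to-noise ratio for symmetric factorization.
- Indefinite quadratic forms are a classical way to certify invariant cones; see Forni and Sepulchre (2019).

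What we add is the pairing of the semidefinite upper bound with the form $Z^\top(2P-I)Z$, together with a contraction lemma that applies as soon as this form is large.

## 3 Problem Formulation

**Setup.** Task $t\in\{1,\dots,T\}$ has a design $X_t\in\mathbb R^{d\times N}$ and responses $y_t\in\mathbb R^N$. For $B\in\mathbb R^{d\times k}$ and $W=(w_1,\dots,w_T)\in\mathbb R^{k\times T}$, put
$$
\widehat{\mathcal L}(B,W)=\frac1{2N}\sum_{t=1}^T\|y_t-X_t^\top Bw_t\|^2,\qquad
\widetilde{\mathcal L}=\widehat{\mathcal L}+\frac18\|B^\top B-WW^\top\|_F^2 .
$$

**Data Assumption.** The responses are $y_t=X_t^\top B^*w_t^*+z_t$. The vectors $z_t\sim\mathcal N(0,\sigma^2I_N)$ are independent of each other and of the designs.

**Assumption 3.1 (RIP).** For some $\delta\in(0,1)$, every task satisfies $\|X_tX_t^\top/N-I_d\|\le\delta$.

**Estimation Error.** The target $M=B^*W^*$ has rank $k$ and compact SVD $U^*\Sigma^*V^{*\top}$, with singular values $\sigma_1\ge\dots\ge\sigma_k>0$. Set $\kappa=\sigma_1/\sigma_k$, $n=d+T$, and
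$$
F=U^*(\Sigma^*)^{1/2},\qquad G=V^*(\Sigma^*)^{1/2},\qquad
J=\begin{pmatrix}F\\G\end{pmatrix},\qquad Z=\begin{pmatrix}B\\W^\top\end{pmatrix}.
$$
We regard both losses as functions of $Z$ and measure error by $\operatorname{dist}(Z,J)$.

## 4 Algorithm

**Algorithm 1 (TPGD; Ding, Du and Fang, 2026).** The inputs are a scale $\widetilde\alpha>0$, step sizes $\eta_1,\eta_2>0$ and an even integer $K_1$.

1. *Initialization.* Independently of the data, draw $B_0$ with entries $\mathcal N(0,\widetilde\alpha^2/d)$ and $W_0$ with entries $\mathcal N(0,\widetilde\alpha^2/(9d))$, all independent.
2. *Phase I.* For $0\le\tau<K_1/2$, set $Z_{\tau+1}=Z_\tau-\eta_1\nabla\widehat{\mathcal L}(Z_\tau)$.
3. *Phase II.* For $K_1/2\le\tau<K_1$, set $Z_{\tau+1}=Z_\tau-\eta_2\nabla\widetilde{\mathcal L}(Z_\tau)$.
4. Return the factors $\widehat B,\widehat W$ of $Z_{K_1}$.

## 5 Theoretical Analysis

**Theorem 5.1.** There are absolute constants $c,C>0$ with the following property. Let $\widetilde\delta\in(0,1)$, $q=3n/\widetilde\delta$ and $\Lambda=\log(\sigma_1/\widetilde\alpha^2)$. Suppose that Assumption 3.1 holds and
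$$
\delta\le\frac{c}{\sqrt k\,\kappa^{3/2}},\qquad
\widetilde\alpha\le\sqrt{\sigma_1}\,q^{-120\kappa},\qquad
N\ge \frac{C\sigma^2k\kappa\,(n+\log q)}{\sigma_k^2},
$$
$$
\eta_1\le\frac{c}{\kappa^2\sigma_1\Lambda^2},\qquad
K_1\ge\frac{10\Lambda}{\eta_1\sigma_k},\qquad
\eta_2\le\frac1{4\sigma_1}.
$$
Then, with probability at least $1-\widetilde\delta$,
$$
\operatorname{dist}^2(Z_{K_1},J)\le\Big(1-\frac{\sigma_k\eta_2}{4}\Big)^{K_1/2}\sigma_k
+C\sigma^2\,\frac{\operatorname{tr}(\Sigma^*)\,(n+\log q)}{\sigma_k^2N}. \tag{1}
$$

**Remark 5.2.** Ding, Du and Fang assume $T<d$, so $n\le2d$ and (1) is the bound of their Theorem 5.1. Two conventions matter when comparing hypotheses.

*Logarithms.* Their symbols $\lesssim$ and $\gtrsim$ suppress polylogarithmic factors. These must include $\Lambda$, because for fixed $K_1$ the output tends to zero with $\widetilde\alpha$. The theorem of Soltanolkotabi et al. that they invoke has this logarithm in both its step size and its iteration count. At the largest scale they allow, $\Lambda$ is $\kappa$ times a logarithm of the other parameters. If this $\kappa$ is displayed, our conditions read $\eta_1\lesssim1/(\kappa^4\sigma_1)$ and $K_1\gtrsim\kappa/(\eta_1\sigma_k)$. The first is still weaker than theirs, and the second is the condition in the Phase I theorem of their appendix.

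*Initial scale.* Their condition is
$$\widetilde\alpha\lesssim\sqrt{\sigma_1}\,k^{-5}n^{-2}\big(\widetilde\delta/(\kappa^2\sqrt n)\big)^{C_1\kappa}$$
for an unspecified constant $C_1$. It implies ours with $C_1=480$. Their main text prints $\sigma_1$ in place of $\sqrt{\sigma_1}$. We use the square root, as their appendix does and as scale invariance requires.

The proof is in Appendix A. Phase I takes four steps. We bound the trajectory from above, make $Z^\top(2P-I)Z$ positive by a power-method comparison, let it grow until contraction begins, and show that the iterates then stay near $J$. Phase II is one more application of the contraction lemma.

**Corollary 5.3.** In Theorem 5.1, suppose also that $K_1$ is large enough for the first term of (1) to be at most the second. Then, with probability at least $1-\widetilde\delta$,
$$
\frac1T\sum_{t=1}^T\|\widehat B\widehat w_t-B^*w_t^*\|^2\le 8C\kappa^2\sigma^2\,\frac{k\,(n+\log q)}{NT}.
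$$

## 6 Conclusion

The guarantee for TPGD follows from an upper bound on $ZZ^\top$, a lower bound on $Z^\top(2P-I)Z$, and one contraction estimate. The lower bound can be positive only when the width does not exceed the rank of the target. An extension to overparameterized factors would therefore need a further idea.

## Appendix A. Proof of Theorem 5.1

Divide $M,y_t,\sigma$ by $\sigma_k$, divide $Z,\widetilde\alpha$ by $\sqrt{\sigma_k}$, and multiply the step sizes by $\sigma_k$. This preserves the algorithm and the statement. We may therefore assume $\sigma_k=1$ and $\sigma_1=\kappa$, and we write $\alpha$ for the rescaled $\widetilde\alpha$.

Let $\mathcal C$ act on $d\times T$ matrices by multiplying column $t$ by $X_tX_t^\top/N$. Assumption 3.1 gives $\|\mathcal C(A)-A\|_F\le\delta\|A\|_F$ for every $A$. Let $\Omega$ be the matrix with columns $X_tz_t/N$. Expanding the squares gives
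$$
\widehat{\mathcal L}(Z)=\widehat{\mathcal L}(J)+\tfrac12\langle M-BW,\mathcal C(M-BW)\rangle+\langle\Omega,M-BW\rangle. \tag{2}
$$

Fix $\varepsilon=10^{-5}$. Sections A.1–A.3 are deterministic and assume
$$
\delta\sqrt k\,\kappa^{3/2}\le\varepsilon,\qquad
\|\Omega\|\sqrt{k\kappa}\le\varepsilon,\qquad
\eta_1\kappa^3\Lambda^2\le\varepsilon,\qquad
\Lambda=\log\frac{\kappa}{\alpha^2}\ge240\kappa\log q. \tag{3}
$$
Since $q\ge6$, the last condition implies $\alpha^2\le q^{-239\kappa}$.

### A.1 Preliminary

**The updates.** Put $\Theta=\operatorname{diag}(I_d,-I_T)$, $\widetilde Z=\Theta Z$ and $\widetilde J=\Theta J$. Let $P$ be the orthogonal projector onto the range of $J$, and let $P^\perp=I-P$. Since $F^\top F=G^\top G=\Sigma^*$,
$$
2P\preceq JJ^\top\preceq2\kappa P,\qquad \widetilde J^\top J=0,\qquad P\Theta P=0 .
$$
Define the following functions of $Z$:
$$
\begin{aligned}
R&=\operatorname{Sym}\big(\mathcal C(M-BW)+\Omega\big), & E&=R-\operatorname{Sym}(M-BW),\\
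D&=Z^\top\Theta Z=B^\top B-WW^\top, & g&=\tfrac12\big(ZZ^\top-JJ^\top+\widetilde J\widetilde J^\top\big)Z,
\end{aligned}
$$
and $r=\operatorname{dist}(Z,J)$. A subscript $\tau$ denotes the value at $Z_\tau$, and a superscript $+$ the value after one step. Block multiplication gives
$$
R=\tfrac12\big(JJ^\top-\widetilde J\widetilde J^\top-ZZ^\top+\widetilde Z\widetilde Z^\top\big)+E. \tag{4}
$$
By (2), the gradient of $\widehat{\mathcal L}$ is $V:=-RZ$. The gradient of the penalty is $\frac12\widetilde ZD$. Both phases therefore have the form
$$
Z^+=Z-\eta g+\eta\,\Xi,\qquad
\Xi=\begin{cases}EZ+\frac12\widetilde ZD&\text{in Phase I},\\ EZ&\text{in Phase II}.\end{cases} \tag{5}
$$

**Norm bounds.** Let $Z$ lie in the convex set $\mathcal B=\{Z:\|Z\|^2\le3\kappa\}$. For the optimal rotation $U$, write $BW-M=(B-FU)W+FU(W^\top-GU)^\top$. Cauchy–Schwarz and the triangle inequality give
$$
\|BW-M\|_F\le2\sqrt\kappa\,r,\qquad r\le\|Z\|_F+\|J\|_F\le4\sqrt{k\kappa}. \tag{6}
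$$
Together with (3) and $\|BW\|\le\frac12\|Z\|^2$, this yields
$$
\|E\|\le9\varepsilon,\qquad \|R\|\le3\kappa,\qquad
\|EZ\|_F\le5\delta\kappa\,r+\|\Omega\|\|Z\|_F\le22\varepsilon. \tag{7}
$$
Also $\|g\|\le\frac52\kappa\sqrt{3\kappa}$. In Phase I we have $V=g-\Xi$, so for $Z\in\mathcal B$,
$$
\sqrt\kappa\,\|D\|_F\le\tfrac1{32}\quad\Longrightarrow\quad
\|\Xi\|_F\le\tfrac1{32}\ \text{ and }\ \|V\|\le5\kappa^{3/2}. \tag{8}
$$

The first lemma serves both phases.

**Lemma A.1 (Contraction).** Let $\eta\le1/(4\kappa)$. If $Z\in\mathcal B$ and $\sigma_k(J^\top Z)\ge1$, then the step (5) satisfies
$$r^+\le(1-\eta/4)\,r+\eta\|\Xi\|_F.$$
Both conditions on $Z$ hold whenever $r\le1/4$.

*Proof.* Replace $J$ by its optimal rotation, which does not change $g$. By the SVD solution of the Procrustes problem, $A=J^\top Z$ is then symmetric positive semidefinite, so $A\succeq I$. Put $\Delta=Z-J$. The matrix $S=\Delta^\top Z=Z^\top Z-A$ is symmetric, and
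$$2g=ZS+\Delta A+\widetilde J\widetilde J^\top\Delta .$$
Taking the inner product with $\Delta$ gives
$$
s:=2\langle g,\Delta\rangle=\|S\|_F^2+\|\Delta A^{1/2}\|_F^2+\|\widetilde J^\top\Delta\|_F^2\ge r^2 .
$$
Cauchy–Schwarz on the same three terms gives $4\|g\|_F^2\le(\|Z\|^2+\|A\|+\|J\|^2)s\le8\kappa s$. Hence
$$\|\Delta-\eta g\|_F^2\le r^2-\eta s+2\kappa\eta^2s\le(1-\eta/2)r^2,$$
and the first claim follows by taking square roots.

If $r\le1/4$, then $\|Z\|\le\sqrt{2\kappa}+\frac14\le\sqrt{3\kappa}$ and $\sigma_k(J^\top Z)\ge\sqrt2\,\sigma_k(PZ)\ge\sqrt2(\sqrt2-\frac14)\ge1$. ∎

### A.2 Proof of Phase I

In this section $\eta=\eta_1$ and all steps are Phase I steps. Put
$$
\Psi=JJ^\top+\tfrac14I,\qquad \Gamma=P-P^\perp,\qquad Q=Z^\top\Gamma Z.
$$
Note that $ZZ^\top\preceq\Psi$ implies $Z\in\mathcal B$.

**Lemma A.2 (Upper bound).** If $ZZ^\top\preceq\Psi$ and $\sqrt\kappa\|D\|_F\le1/32$, then $Z^+Z^{+\top}\preceq\Psi$.

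*Proof.* Put $H=\Psi-ZZ^\top\succeq0$, $\widetilde\Psi=\Theta\Psi\Theta$ and $A=\frac12(\widetilde\Psi+ZZ^\top)$. Then $2g=(\widetilde\Psi-H)Z$, so
$$2gZ^\top=\widetilde\Psi\Psi-\widetilde\Psi H-HZZ^\top .$$
The matrix $\widetilde\Psi\Psi=\frac14\Psi+\frac14\widetilde J\widetilde J^\top$ is symmetric. Expanding $Z^+=Z-\eta V$ with $V=g-\Xi$ therefore gives
$$
H^+=(I-\eta A)H(I-\eta A)+\eta\big(\widetilde\Psi\Psi-\Xi Z^\top-Z\Xi^\top\big)-\eta^2\big(AHA+VV^\top\big).
$$
The first term is positive semidefinite. By (8),
$$\Xi Z^\top+Z\Xi^\top\preceq\tfrac18ZZ^\top+8\,\Xi\Xi^\top\preceq\tfrac18\Psi+\tfrac1{128}I,$$
so the second term is at least $\eta(\frac18\Psi-\frac1{128}I)\succeq\frac{\eta}{64}I$. The third has norm at most $(27+25)\eta^2\kappa^3\le52\varepsilon\eta$. Thus $H^+\succeq0$. ∎

**Lemma A.3 (Growth).** Suppose $ZZ^\top\preceq\Psi$, and put $L=R+\frac12ZZ^\top$. Then
$$\Gamma L+L\Gamma\succeq\Gamma+\tfrac23I. \tag{9}$$
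If also $Q\succeq\lambda I$ with $0\le\lambda\le\frac12$, then $Q^+\succeq(1+\eta)\lambda I$.

*Proof.* Conjugating the hypothesis by $\Theta$ gives $0\preceq\widetilde Z\widetilde Z^\top\preceq\widetilde J\widetilde J^\top+\frac14I$. By (4) and (7),
$$PLP\succeq(1-9\varepsilon)P,\qquad P^\perp LP^\perp\preceq(\tfrac18+9\varepsilon)P^\perp .$$
Since $\Gamma L+L\Gamma=2PLP-2P^\perp LP^\perp$, we obtain (9).

Put $Y=Z^\top Z$. Expanding $Z^+=(I+\eta R)Z$ gives
$$
Q^+=\big(I-\tfrac\eta2Y\big)Q\big(I-\tfrac\eta2Y\big)
+\eta Z^\top\Big[\Gamma L+L\Gamma+\eta R\Gamma R-\tfrac\eta4ZQZ^\top\Big]Z .
$$
The last two terms in the bracket have total norm at most $12\eta\kappa^2\le\frac16$. The bracket is therefore at least $\Gamma+\frac12I$, and
$$
Q^+\succeq\lambda(I-\eta Y)+\eta\lambda I+\tfrac\eta2Y\succeq(1+\eta)\lambda I .\qquad∎
$$

We next specify what is needed from the initialization. Let $\bar R=\operatorname{Sym}(\mathcal C(M)+\Omega)$ be the common value of $R$ and $L$ at $Z=0$. Put
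$$\tau_0=\lceil12\log q/\eta\rceil,\qquad \Phi=(I+\eta\bar R)^{\tau_0}.$$
Let the columns of $\Pi\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\Phi\Gamma\Phi$. The matrix $\Pi$ depends on the data but not on $Z_0$.

**Theorem A.4.** Suppose that
$$\|Z_0\|_F^2\le q\alpha^2,\qquad \sigma_k^2(\Pi^\top Z_0)\ge q^{-4}\alpha^2. \tag{10}$$
Then the Phase I iterates satisfy $r_\tau\le1/4$ for every $\tau\ge5\Lambda/\eta$.

*Proof.* Let $m=\lceil\Lambda/\eta\rceil$, so that $\tau_0\le m$ and $4m\eta\le5\Lambda$. Since $R\Theta+\Theta R=0$, the first-order change of $D$ vanishes:
$$D^+=D+\eta^2V^\top\Theta V. \tag{11}$$

*Step 1: the upper bound holds until time $4m$.* We show by induction that, for $\tau\le4m$,
$$
Z_\tau Z_\tau^\top\preceq\Psi,\qquad \|P^\perp Z_\tau\|_F\le1+\eta\tau,\qquad
\sqrt\kappa\,\|D_\tau\|_F\le\varepsilon+160\,\tau\eta^2\kappa^3\Lambda. \tag{12}
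$$
All three hold at $\tau=0$, because $\|Z_0\|_F^2\le q^{1-239\kappa}\le\varepsilon/\sqrt\kappa$. For $\tau\le4m$, the second bound is at most $6\Lambda$ and the third is at most $801\varepsilon\le1/64$.

Assume (12) at some $\tau<4m$. Then (8) applies, and Lemma A.2 gives the first bound at $\tau+1$. For the second, observe that
$$P^\perp g=\mathcal T(P^\perp Z),\qquad\text{where }\ \mathcal T(A)=\tfrac12\big(AZ^\top Z+\widetilde J\widetilde J^\top A\big).$$
For the Frobenius inner product, $\mathcal T$ is self-adjoint and positive semidefinite, with norm at most $\frac52\kappa$. So $I-\eta\mathcal T$ is nonexpansive, and (5) gives $\|P^\perp Z^+\|_F\le\|P^\perp Z\|_F+\eta$.

The same formula gives $\|P^\perp V\|_F\le15\kappa\Lambda+1\le16\kappa\Lambda$. Since $P\Theta P=0$, we have $\Theta=P^\perp\Theta+P\Theta P^\perp$, and so
$$\|V^\top\Theta V\|_F\le2\|V\|\,\|P^\perp V\|_F\le160\,\kappa^{5/2}\Lambda .$$
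With (11), this gives the third bound at $\tau+1$.

*Step 2: $Q_{\tau_0}\succeq\alpha^2I$.* Apply (9) at $Z=0$, and use $\eta\|\bar R\|^2\le\frac16$ and $I\succeq\pm\Gamma$. For either sign,
$$
(I+\eta\bar R)\Gamma(I+\eta\bar R)\succeq(1+\eta)\Gamma+\tfrac\eta2I\succeq\big(1+\eta\pm\tfrac\eta2\big)\Gamma .
$$
Iterating gives both $\Phi\Gamma\Phi\succeq a\Gamma$ and $\Phi\Gamma\Phi\succeq b\Gamma$, where $a=(1+\frac32\eta)^{\tau_0}$ and $b=(1+\frac12\eta)^{\tau_0}$. By the first, $\Phi\Gamma\Phi$ has $k$ eigenvalues that are at least $a$. By the second, all its eigenvalues are at least $-b$. Hence $\Phi\Gamma\Phi\succeq a\Pi\Pi^\top-bI$. Since $a/b\ge e^{\eta\tau_0/2}\ge q^6$ and $b\ge1$, (10) yields
$$
(\Phi Z_0)^\top\Gamma(\Phi Z_0)\succeq(aq^{-4}-bq)\,\alpha^2I\succeq2\alpha^2I. \tag{13}
$$

We now compare $\Phi Z_0$ with $Z_{\tau_0}$. Let $h=e^{3\kappa\eta\tau_0}\le q^{39\kappa}$. By Step 1 and (7), we have $\|Z_\tau\|\le h\|Z_0\|$ and $\|I+\eta\bar R\|^\tau\le h$ for $\tau\le\tau_0$. Moreover,
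$$\|R-\bar R\|=\|\mathcal C(BW)\|\le(1+\delta\sqrt k)\|BW\|\le\|Z\|^2 .$$
Therefore
$$
\|Z_{\tau_0}-\Phi Z_0\|=\Big\|\eta\sum_{\tau<\tau_0}(I+\eta\bar R)^{\tau_0-1-\tau}(R_\tau-\bar R)Z_\tau\Big\|
\le\eta\tau_0h^4\|Z_0\|^3\le h^5\|Z_0\|^3 .
$$
So $Q_{\tau_0}$ differs from the left side of (13) by at most $2h^6\|Z_0\|^4\le2q^{234\kappa+2}\alpha^4\le\alpha^2$ in norm. This proves the claim.

*Step 3: $r_{4m}\le1/4$.* By Steps 1 and 2 and Lemma A.3,
$$Q_\tau\succeq\min\{\tfrac12,(1+\eta)^{\tau-\tau_0}\alpha^2\}\,I\qquad(\tau_0\le\tau\le4m).$$
Since $(1+\eta)^{2m}\alpha^2\ge e^\Lambda\alpha^2\ge1$, we have $Q_\tau\succeq\frac12I$ for $3m\le\tau\le4m$. At these times,
$$Z^\top JJ^\top Z\succeq2Z^\top PZ\succeq2Q\succeq I.$$
Lemma A.1 and (8) thus give
$$r_{\tau+1}\le(1-\eta/4)\,r_\tau+\eta/32. \tag{14}$$
Iterating $m$ times and using (6), we get $r_{4m}\le4\sqrt{k\kappa}\,e^{-\Lambda/4}+\frac18\le\frac14$.

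*Step 4: the iterates stay close.* By (2), the second derivative of $\widehat{\mathcal L}$ at $Z\in\mathcal B$ in a direction $\dot Z$ is
$$
\langle\dot M,\mathcal C(\dot M)\rangle-\langle\dot Z,R\dot Z\rangle\le15\kappa\|\dot Z\|_F^2,\qquad\text{where }\dot M=\dot BW+B\dot W .
$$
A step with both endpoints in $\mathcal B$ therefore lowers $\widehat{\mathcal L}$ by at least $\frac\eta2\|V\|_F^2$. Also, $M-BW$ has rank at most $2k$. When $r\le1/4$, (2) and (6) thus give
$$|\widehat{\mathcal L}(Z)-\widehat{\mathcal L}(J)|\le\tfrac14\kappa+\tfrac12\sqrt{2k\kappa}\,\|\Omega\|\le\kappa .$$

Suppose $r_s\le1/4$ for all $4m\le s\le\tau$. By (11),
$$
\|D_\tau-D_{4m}\|_F\le\eta^2\sum_{s=4m}^{\tau-1}\|V_s\|_F^2
\le2\eta\big(\widehat{\mathcal L}(Z_{4m})-\widehat{\mathcal L}(Z_\tau)\big)\le4\eta\kappa .
$$
Hence $\sqrt\kappa\|D_\tau\|_F\le\frac1{64}+4\varepsilon\le\frac1{32}$. By (8) and Lemma A.1, inequality (14) holds at time $\tau$, so $r_{\tau+1}\le1/4$. Induction completes the proof. ∎

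### A.3 Proof of Phase II

**Theorem A.5.** If $r_{K_1/2}\le1/4$ and $\eta_2\le1/(4\kappa)$, then $r_{K_1}\le1/4$ and
$$r_{K_1}^2\le\tfrac18(1-\eta_2/4)^{K_1/2}+200\,\|\Omega\|^2\operatorname{tr}(\Sigma^*).$$

*Proof.* Put $\nu=\|\Omega\|\sqrt{\operatorname{tr}\Sigma^*}$, so that $\nu\le\varepsilon$ by (3). If $r\le1/4$, then $\|Z\|_F\le\|J\|_F+\frac14\le2\sqrt{\operatorname{tr}\Sigma^*}$. Lemma A.1 and (7) give
$$r^+\le(1-\eta_2/4)\,r+\eta_2(5\varepsilon r+2\nu)\le(1-\eta_2/5)\,r+2\eta_2\nu .$$
Since $10\nu\le1/4$, the bound $r\le1/4$ persists. Iterating gives $r_{K_1}\le\frac14(1-\eta_2/5)^{K_1/2}+10\nu$. Square this and use $(1-\eta_2/5)^2\le1-\eta_2/4$. ∎

### A.4 Proofs of Theorem 5.1 and Corollary 5.3

Take $c=\varepsilon$ and $C=40\varepsilon^{-2}$. By Lemma B.1 below, with probability at least $1-\widetilde\delta/3$,
$$\|\Omega\|^2\le40\sigma^2(n+\log q)/N.$$
On this event, the hypotheses of Theorem 5.1 imply (3). Conditionally on the data, $\Pi$ is fixed, so Lemma B.2 gives (10) with probability at least $1-2\widetilde\delta/3$.

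On both events, Theorem A.4 gives $r_{K_1/2}\le1/4$. Theorem A.5 then gives (1) once the rescaling is undone. ∎

For the corollary, $r_{K_1}\le1/4$ implies $Z_{K_1}\in\mathcal B$. In the original units, (6) reads $\|\widehat B\widehat W-M\|_F^2\le4\sigma_1\operatorname{dist}^2(Z_{K_1},J)$. Insert (1), use $\operatorname{tr}\Sigma^*\le k\sigma_1$, and divide by $T$. ∎

## Appendix B. Technical Lemmas

Both estimates are standard, and we include their proofs.

**Lemma B.1.** Under Assumption 3.1, $\|\Omega\|^2\le40\sigma^2(n+\log q)/N$ with probability at least $1-\widetilde\delta/3$.

*Proof.* Condition on the designs. For unit vectors $u,v$, the variable $u^\top\Omega v$ is centered Gaussian with variance
$$\frac{\sigma^2}{N^2}\sum_tv_t^2\|X_t^\top u\|^2\le\frac{2\sigma^2}{N}.$$
The two unit spheres have $\frac14$-nets of sizes at most $9^d$ and $9^T$, and $\|\Omega\|$ is at most twice the maximum of $u^\top\Omega v$ over these nets (Vershynin, 2018, Sections 4.2 and 4.4). Hence
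$$\Pr(\|\Omega\|>s)\le9^n\exp\big(-Ns^2/(16\sigma^2)\big).$$
For $s^2=40\sigma^2(n+\log q)/N$, this is at most $1/q\le\widetilde\delta/3$. ∎

**Lemma B.2.** For any fixed $\Pi\in\mathbb R^{n\times k}$ with orthonormal columns, (10) holds with probability at least $1-2\widetilde\delta/3$.

*Proof.* We have $\mathbb E\|Z_0\|_F^2\le nk\alpha^2/d\le n\alpha^2$. By Markov's inequality, the first bound in (10) fails with probability at most $n/q=\widetilde\delta/3$.

The columns of $\Pi^\top Z_0$ are independent centered Gaussians with a common covariance $S\succeq\frac{\alpha^2}{9d}I$. Thus $\Pi^\top Z_0=S^{1/2}A$, where $A$ is a standard Gaussian $k\times k$ matrix. Let $\rho_i$ be the distance from column $i$ of $A$ to the span of the other columns. It is distributed as $|\mathcal N(0,1)|$, and row $i$ of $A^{-1}$ has norm $1/\rho_i$.

Outside an event of probability at most $k/q\le\widetilde\delta/3$, every $\rho_i$ is at least $1/q$. Then $\|A^{-1}\|_F^2\le kq^2$, and
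$$\sigma_k^2(\Pi^\top Z_0)\ge\frac{\alpha^2}{9dkq^2}\ge q^{-4}\alpha^2 .\qquad∎$$
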